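# A Limit or a Limiting Direction: ADMM for Scale-Invariant Tensor Completion Without Boundedness Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Lou, Tian, and Wang proposed completing a tensor by minimizing the ratio of its tensor nuclear norm to its Frobenius norm (TNF). They proved that the alternating direction method of multipliers (ADMM) converges for this model if its iterates satisfy two boundedness hypotheses. We determine what the iteration does without them. We assume exactly solved subproblems, a standard initialization, and a fixed penalty above an explicit threshold. Then, for every sampling set and all nonzero data, there are only two possibilities. Either the iterates converge to a stationary point, or their norms grow like $k^{\gamma+o(1)}$ for a rational $\gamma\in(0,1/3]$ while their directions converge to a stationary point of TNF on the unobserved entries. The latter statement is a discrete, nonsmooth form of Thom's gradient conjecture at infinity. Escape does occur, with $\gamma=1/3$, even when the convex initialization recovers the tensor exactly. We also compute the lowest value of TNF at infinity and give two conditions under which the model has no minimizer.

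**Key words.** tensor completion, ratio of norms, ADMM, gradient conjecture, semialgebraic optimization

**MSC codes.** 90C26, 65K10, 15A69, 14P10

## 1. Introduction

Color images and videos are naturally stored as third-order tensors, and their missing entries are often filled in by seeking a completion of low rank. Within the tensor singular value decomposition (t-SVD) framework [11], the standard convex surrogate for rank is the tensor nuclear norm (TNN) [14]. Motivated by the $\ell_1/\ell_2$ model for sparse vectors [16, 20], Zheng, Lou, Tian, and Wang [23] divided TNN by the Frobenius norm. The resulting TNF regularizer has no parameters, and related ratios have since been proposed [7].

A scale-invariant objective is not coercive, so decreasing it does not keep an algorithm in a compact set. The convergence theory in [23] therefore assumes that

- **C1:** the primal iterates are bounded;
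- **C2:** the auxiliary iterates are bounded away from zero.

Hypotheses of this kind also appear in the $\ell_1/\ell_2$ literature [17, 19, 20]. General convergence theorems based on the Kurdyka–Łojasiewicz (KL) inequality need a cluster point [2, 13]. For $\ell_1/\ell_2$, Zeng, Yu, and Pong [22] obtained compactness below the smallest value of the ratio on the null space. In tensor completion that value is at most one, because the null space contains a tensor with a single nonzero entry. Compactness is thus available only at very low objective values.

This paper asks: *can the TNF iteration escape to infinity, and if it does, where does it go?*

For gradient flows the second question is classical. Kurdyka, Mostowski, and Parusiński [12] proved Thom's conjecture that a convergent trajectory of an analytic gradient flow approaches its limit from a definite direction. Grandjean [8] proved the analogue at infinity for smooth semialgebraic functions. Ji and Telgarsky [10] established directional convergence of nonsmooth flows for homogeneous networks. Convexity and a Łojasiewicz inequality do not suffice for such conclusions [6]. These results concern continuous time, and we know of no counterpart for a nonconvex splitting method. Our proof adapts the characteristic exponents and the control function of [12] to a discrete iteration with a nonsmooth objective and a multiplier.

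Our contributions are the following.

- We show that the lowest value of TNF at infinity is determined by a single tube of the sampling set. We prove that the model has no minimizer if a whole tube is missing (except for degenerate data), and with high probability if the data contain enough Gaussian noise.
- For exact subproblems and a fixed penalty above an explicit threshold, we prove C2 and dispense with C1. The iterates either converge or escape at a polynomial rate in a definite direction. The threshold is optimal up to an absolute constant, and the proof also covers the constrained $\ell_1/\ell_2$ model.
- We exhibit an open set of data on which C1 fails from the initialization of [23] for all large penalties, and we find the exact rate of escape.

Section 2 fixes notation. Section 3 studies the model, and section 4 studies the algorithm. Section 5 gives examples, and section 6 concludes. The longer proofs are in the appendices.

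## 2. Notations and preliminaries

Capital letters denote tensors in $\mathbb R^{n_1\times n_2\times n_3}$. We write $\bar X^{(l)}$ for the $l$th frontal slice of $\mathrm{fft}(X,[\,],3)$. Following [14, 23], set

$$\|X\|_*=\frac1{n_3}\sum_{l}\|\bar X^{(l)}\|_*,\qquad \|X\|=\max_l\|\bar X^{(l)}\|_2,\qquad \|X\|_{\rm TNF}=\frac{\|X\|_*}{\|X\|_F}.$$

The first two norms are dual to each other, and $\|X\|_F^2=n_3^{-1}\sum_l\|\bar X^{(l)}\|_F^2$. Hence $\|X\|_{\rm TNF}\ge n_3^{-1/2}$. Equality holds exactly when the average rank $n_3^{-1}\sum_l\operatorname{rank}\bar X^{(l)}$ equals $1/n_3$.

Let $\Omega$ be the set of observed positions, with at least one position missing. Let $M$ be the observed tensor, filled with zeros off $\Omega$. Put

$$\mathcal N=\{W:P_\Omega W=0\},\qquad \Gamma=M+\mathcal N,\qquad d=\|M\|_F,$$

and assume $d>0$. The TNF completion model is

$$\min_{X\in\Gamma}\|X\|_{\rm TNF}.\tag{2.1}$$

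For $X\ne0$ define

$$\partial_{\mathcal N}(X)=\Big\{P_{\mathcal N}\Big(\frac{G}{\|X\|_F}-\frac{\|X\|_*X}{\|X\|_F^3}\Big):G\in\partial\|X\|_*\Big\}.$$

A nonzero point of $\Gamma$ or $\mathcal N$ is *stationary* if $0\in\partial_{\mathcal N}(X)$.

For $G\in\partial\|X\|_*$, the smooth function $Y\mapsto\langle G,Y\rangle/\|Y\|_F$ touches TNF from below at $X$. Consequently, along a curve $X(s)$ in $\Gamma$,

$$\frac{\mathrm d}{\mathrm ds}\|X(s)\|_{\rm TNF}=\langle v,X'(s)\rangle\quad\text{for all }v\in\partial_{\mathcal N}(X(s)),\tag{2.2}$$

wherever both derivatives exist.

TNF and the graph of $\partial_{\mathcal N}$ are semialgebraic. We use standard properties of this class [3]: closure under first-order definitions, curve selection, semialgebraic choice, and decomposition into finitely many components connected by semialgebraic arcs. We also use Puiseux expansions. A semialgebraic function $g$ on $(0,\varepsilon)$ either vanishes near $0$ or satisfies $g(s)\sim cs^p$ and $sg'(s)/g(s)\to p$, with $c\neq0$ and $p$ rational. In particular, $sg'(s)\to0$ if $g$ is bounded.

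**Theorem 2.1** (see [2, Theorem 2.9]). *Let $\Psi$ be a continuous semialgebraic function on a Euclidean space, and let $c,C>0$. Suppose that, for every $k$,*

$$\Psi(z_k)-\Psi(z_{k+1})\ge c|z_{k+1}-z_k|^2$$

*and $\Psi$ has a limiting subgradient at $z_{k+1}$ of norm at most $C|z_{k+1}-z_k|$. If $\{z_k\}$ has a cluster point, then it converges.*

## 3. The TNF model at infinity

Let $S_{ij}=\{l:(i,j,l)\notin\Omega\}$ be the missing part of tube $(i,j)$, and define

$$\kappa=\min\Big\{\frac{\|\mathrm{fft}(t)\|_1}{n_3\|t\|_2}:\ 0\ne t\in\mathbb R^{n_3},\ \operatorname{supp}t\subset S_{ij}\text{ for some }(i,j)\Big\}.$$

Then $n_3^{-1/2}\le\kappa\le1$. Up to normalization, the quotient is the Fourier ratio of [1]. Bounds for random supports can be found in [5, 9].

**Theorem 3.1** (value at infinity). *We have*

$$\liminf_{X\in\Gamma,\ \|X\|_F\to\infty}\|X\|_{\rm TNF}=\min_{0\ne W\in\mathcal N}\|W\|_{\rm TNF}=\kappa.$$

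*Problem (2.1) has a minimizer if and only if some $X\in\Gamma$ satisfies $\|X\|_{\rm TNF}\le\kappa$.*

*Proof.* The norm $\|X\|_\circ=n_3^{-1}\sum_l\|\bar X^{(l)}\|_F$ is bounded by both $\|X\|_*$ and $\|X\|_F$. For $W\in\mathcal N$, Minkowski's inequality gives

$$\|W\|_*\ge\|W\|_\circ\ge\Big(\sum_{i,j}\Big(\frac1{n_3}\sum_l|\bar W^{(l)}_{ij}|\Big)^2\Big)^{1/2}\ge\kappa\|W\|_F.\tag{3.1}$$

Equality holds for a tensor $W_0$ consisting of one extremal tube.

The directions of a sequence in $\Gamma$ tending to infinity accumulate only in $\mathcal N$, and $\|M+tW_0\|_{\rm TNF}\to\kappa$ as $t\to\infty$. This proves the formula and shows that the infimum in (2.1) is at most $\kappa$. If the infimum is smaller than $\kappa$, minimizing sequences are bounded and it is attained. If it equals $\kappa$, the last assertion is immediate. ∎

**Corollary 3.2** (a missing tube). *If some tube is entirely unobserved and no completion has average rank $1/n_3$, then (2.1) has no minimizer.*

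*Proof.* A constant tube gives $\kappa=n_3^{-1/2}$, and only tensors of average rank $1/n_3$ reach this value. ∎

The corollary applies to masks that remove all color channels of some pixel. It also applies to every matrix problem without a rank-one completion. The next result needs no structure in the mask.

**Theorem 3.3** (noisy data). *There is an absolute constant $C_0$ with the following property. Fix $\Omega$ with $|\Omega|=m\ge2$, a tensor $T$, and $\sigma>0$. Let $M=P_\Omega(T+\sigma\Xi)$, where $\Xi$ has independent standard Gaussian entries. If*

$$\nu^2:=\frac{\sigma^2m}{\|P_\Omega T\|_F^2+\sigma^2m}\ \ge\ C_0\,\frac{(n_1+n_2)n_3\log m}{m},\tag{3.2}$$

*then, with probability at least $1-2e^{-m}$, the infimum in (2.1) equals $\kappa$ and is not attained.*

For an $n\times n\times n_3$ tensor observed at rate $p$, condition (3.2) asks for a relative noise level of order $\sqrt{\log m/(pn)}$. The proof is in Appendix A.

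## 4. TNF-based completion via ADMM

### 4.1. The iteration

For a penalty $\rho>0$, the scheme analyzed in [23, (4.6)] is

$$\begin{aligned}
X^{k+1}&=\arg\min_{X\in\Gamma}\ \frac{\|X\|_*}{\|H^k\|_F}+\frac\rho2\|X-H^k+A^k/\rho\|_F^2,\\
H^{k+1}&\in\arg\min_{H\ne0}\ \frac{\|X^{k+1}\|_*}{\|H\|_F}+\frac\rho2\|H-X^{k+1}-A^k/\rho\|_F^2,\\
A^{k+1}&=A^k+\rho(X^{k+1}-H^{k+1}).
\end{aligned}\tag{4.1}$$

By the optimality condition for $H$, every triple produced by (4.1) satisfies

$$X^k\in\Gamma,\qquad H^k\neq0,\qquad A^k=-\|X^k\|_*H^k/\|H^k\|_F^3.\tag{4.2}$$

Write

$$x_k=\|X^k\|_F,\quad D_k=\|X^{k+1}-X^k\|_F,\quad e_k=\|H^k-X^k\|_F,\quad E_k=\|X^k\|_{\rm TNF}+\rho e_k^2.$$

We replace C1 and C2 by a condition that can be checked before the algorithm is run.

**P:** The initial triple satisfies (4.2), and $\rho d^2\ge100E_0$.

Two initializations are of interest.

- **S1.** Take any $X^0\in\Gamma$, put $H^0=X^0$, and define $A^0$ by (4.2). Then $E_0=\|X^0\|_{\rm TNF}$.
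- **S2.** As in [23], start with $X=H$ equal to a TNN minimizer on $\Gamma$. We take the multiplier to be zero. One iteration leaves $X$ unchanged and gives $H=(1+\beta)X$ with $0<\beta\le\|X\|_{\rm TNF}/(\rho\|X\|_F^2)$. We number the resulting triple $0$. Then $E_0\le\|X^0\|_{\rm TNF}+\|X^0\|_{\rm TNF}^2/(\rho d^2)$.

In both cases P holds as soon as

$$\rho\ge101\,\|X^0\|_{\rm TNF}/d^2.\tag{4.3}$$

### 4.2. Convergence analysis

**Lemma 4.1** (sufficient descent). *Under P, for all $k$,*

$$E_{k+1}\le E_k-\frac\rho4(D_k^2+e_k^2),\qquad \|H^k\|_F\ge0.9\,d.$$

*In particular, C2 holds.*

**Lemma 4.2.** *Under P, there are $v_{k+1}\in\partial_{\mathcal N}(X^{k+1})$ and a constant $C$ independent of $k$ such that*

$$e_{k+1}\le\frac{d^2}{x_k^2}\Big(CD_k+\frac{e_k}{19}\Big),\qquad \|v_{k+1}+\rho(X^{k+1}-X^k)\|_F\le C\Big(e_k+\frac{D_k}{x_k}\Big).$$

**Theorem 4.3** (a limit or a limiting direction). *Under P, the differences $X^{k+1}-X^k$, $X^k-H^k$, and $A^{k+1}-A^k$ tend to zero, and exactly one of the following holds.*

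*(i) The sequence $(X^k,H^k,A^k)$ converges, and $\lim X^k$ is a stationary point of (2.1).*

*(ii) There is a rational $\gamma\in(0,1/3]$ such that*

$$\|X^k\|_F=O(k^\gamma),\qquad \frac{\log\|X^k\|_F}{\log k}\to\gamma.$$

*Moreover, $X^k/\|X^k\|_F$ converges to a stationary point $W^*$ of TNF on $\mathcal N$, and $\kappa\le\|W^*\|_{\rm TNF}\le E_0$.*

Lemmas 4.1 and 4.2 and Theorem 4.3 are proved in Appendix B.

**Corollary 4.4.** *(a) If P holds and $E_0<\kappa$, then the iterates converge.*

*(b) If (2.1) has no minimizer, then there is a nonempty relatively open set of $X^0\in\Gamma$ from which S1 leads to case (ii) for every $\rho$ satisfying (4.3).*

*Proof.* Part (a) is immediate. For (b), the stationary points in $\Gamma$ form a semialgebraic set. By (2.2), TNF is constant on each of its finitely many components. The infimum is not attained, so it is strictly smaller than the least stationary value $c_*$, taken as $\infty$ if there is none. If $\|X^0\|_{\rm TNF}<c_*$, Lemma 4.1 excludes case (i). ∎

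*Remark 4.5.* The stopping rule in [23] tests successive differences of $X^k$ and $A^k$. By Theorem 4.3, escaping runs also pass this test at every positive tolerance. Passing it therefore does not verify C1.

*Remark 4.6.* Apart from identifying $\kappa$, Appendix B uses only that the numerator is a semialgebraic norm and that $\Gamma$ is an affine subspace at distance $d>0$ from the origin. Theorem 4.3 thus holds for the general recovery model [23, (3.3)] and for the same splitting applied to $\min\{\|x\|_1/\|x\|_2:Bx=b\}$ with $b\ne0$. In those settings $\kappa$ is the minimum of the ratio on the null space.

## 5. Examples

### 5.1. Escape from an exact initialization

**Proposition 5.1.** *Suppose only the entry $(1,1,1)$ is missing. Let $c>0$ be the TNN of the tensor obtained from $M$ by deleting its first horizontal and first lateral slices. Suppose the TNN minimizer used in S2 has missing entry $y_0>d^2/c$. Then, for every sufficiently large $\rho$,*

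$$\|X^k\|_F\sim(3ck/\rho)^{1/3}.$$

*Proof.* Let $U$ be the unit tensor at the missing position. Each $\bar U^{(l)}$ has a single nonzero entry, equal to one, in position $(1,1)$. Put $f(y)=\|M+yU\|_*$ and $x^2=y^2+d^2$.

The function $f$ is 1-Lipschitz. Discarding the off-diagonal blocks of a matrix does not increase its nuclear norm, so $f(y)\ge y+c$. Identifying $\mathcal N$ with $\mathbb R$, every $v\in\partial_{\mathcal N}(M+yU)$ with $y>0$ satisfies

$$v\le\frac{x^2-yf(y)}{x^3}\le\frac{d^2-cy}{x^3}.$$

Hence TNF is strictly decreasing on $(d^2/c,\infty)$ and has no stationary point there.

Fix a nondegenerate closed interval $I\subset(d^2/c,y_0)$. As $\rho\to\infty$, we have $E_0\to\|X^0\|_{\rm TNF}$ and $\sup_kD_k\le2\sqrt{E_0/\rho}\to0$. For large $\rho$, Lemma 4.1 therefore prevents the missing entry $y_k$ from entering or crossing $I$. Theorem 4.3 now gives $y_k\to\infty$.

As $y\to\infty$, the difference $f(y)-y$ tends to the directional derivative of TNN at $U$ along $M$, which is $\langle U,M\rangle+c=c$. This difference is semialgebraic, so $f'(y)=1+o(1/y)$. Thus $v=-(c+o(1))y^{-2}$. Lemma 4.2 gives first $e_k=o(y_k^{-2})$ and then

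$$\rho(y_{k+1}-y_k)=(c+o(1))y_k^{-2}.$$

It follows that $y_{k+1}^3-y_k^3\to3c/\rho$. ∎

For a concrete instance, take $n_1=n_2\ge32$ and any $n_3$. Let $T$ have first frontal slice

$$\begin{pmatrix}4&6\\6&9\end{pmatrix}\oplus2I_{30}\oplus0$$

and all other frontal slices zero. Its tubal rank is 31. Hide the entry equal to 4.

For $t>0$ we have $f(4+t)=73+t$. At $y=4-t$, testing with the vector $(3,-2,0,\dots,0)$ shows that there is an eigenvalue at most $-9t/13$. Hence $f(4-t)\ge73+5t/13$. So $T$ is the unique TNN minimizer. On the other hand,

$$cy_0=69\cdot4=276>273=d^2.$$

The algorithm starts at the true tensor and escapes to infinity. TNN minimizers stay close to $T$ under small changes of the observed entries, so the same happens on an open set of data.

### 5.2. The size of the penalty

Let $n_1=n_2\ge2$, let $M$ be the identity tensor, and hide the entry $(1,2,1)$. Then $M$ minimizes both TNN and the Frobenius norm on $\Gamma$. Start from S1 at $M$, and resolve any tie in the $H$-step by a multiple of $M$. By induction, $X^k=M$, and $H^k$ and $A^k$ are multiples of $M$.

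The $H$-step always gives $\rho\|H^k\|_F^3\ge\|X^k\|_*$ for $k\ge1$. If $\rho<\|M\|_{\rm TNF}/d^2$, it follows that

$$\|H^k\|_F\ge(\|M\|_*/\rho)^{1/3}>d.$$

Thus $X^k-H^k$ does not tend to zero, and the constant 101 in (4.3) cannot be replaced by any number below one.

## 6. Conclusions

Under condition P, the TNF iteration has either a limit or a limiting direction. Hypothesis C2 is automatic, whereas C1 can fail, even from an exact initialization. The largest possible escape exponent is $1/3$, and it is attained.

Like the theory in [23], our analysis concerns a fixed penalty and an exactly solved $X$-subproblem. It does not cover the truncated inner loop used in their experiments. It also leaves open how often S2 leads to escape under random sampling.

## Appendix A. Proof of Theorem 3.3

We use two published estimates.

- A family of $s\ge K$ real polynomials of degree at most two in $K$ variables realizes at most $(Cs/K)^K$ sign vectors [15, 21].
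- By Sudakov's inequality [18], a bounded set in $\mathbb R^m$ of Gaussian width $w$ is covered by $\exp(Cw^2/\delta^2)$ balls of radius $\delta$.

Put

$$K=(n_1+n_2)n_3,\qquad S=\sigma\sqrt m/\nu,\qquad \delta=\sigma\sqrt m/50.$$

With probability at least $1-e^{-2m}$ we have $\|P_\Omega\Xi\|_F\le3\sqrt m$, and hence $d\le4S$. Suppose that this holds and that some $X=M+W\in\Gamma$ has $\|X\|_{\rm TNF}\le\kappa$. By (3.1) and $\kappa\le1$,

$$\|X\|_*\le\kappa\|W\|_F+d\le\|W\|_\circ+d\le\|X\|_\circ+2d.\tag{A.1}$$

For singular values $s_1\ge s_2\ge\cdots$ with tail $t=\sum_{j\ge2}s_j$, we have

$$\sum_js_j^2\le s_1(s_1+t)\le(s_1+t/2)^2.$$

So the nuclear norm of a matrix exceeds its Frobenius norm by at least $t/2$. Truncating the t-SVD after its first term and using (A.1) gives

$$X=R+Z,\qquad R\text{ of tubal rank at most one},\qquad \|Z\|_*\le4d\le16S.$$

Moreover, $\|P_\Omega R\|_F\le d+\sqrt{n_3}\|Z\|_*\le20\sqrt{n_3}S$. Therefore $M\in\mathcal K_1+\mathcal K_2$ for the deterministic sets

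$$\begin{aligned}
\mathcal K_1&=\{P_\Omega R:\ R\text{ has tubal rank at most one},\ \|P_\Omega R\|_F\le20\sqrt{n_3}S\},\\
\mathcal K_2&=\{P_\Omega Z:\|Z\|_*\le16S\}.
\end{aligned}$$

A tensor of tubal rank at most one is a t-product of two factors with $K$ real entries in total. Its entries are quadratic in these variables. Partition $\mathbb R^m$ into cubes of side $\sigma/50$, which have diameter $\delta$. By (3.2), $S/\sigma\le m$ and $n_3\le m$, so at most $m^C$ grid hyperplanes are relevant to $\mathcal K_1$. The sign-vector bound shows that $\mathcal K_1$ meets at most $\exp(CK\log m)$ cubes.

Each $\|\bar\Xi^{(l)}\|_2$ has mean at most $2\sqrt{n_3}(\sqrt{n_1}+\sqrt{n_2})$ and is a $\sqrt{n_3}$-Lipschitz function of $\Xi$. Jensen's inequality and Gaussian concentration give

$$\mathbb E\|P_\Omega\Xi\|\le\mathbb E\|\Xi\|\le C\sqrt{K\log m}.$$

The Gaussian width of $\mathcal K_2$ is $16S\,\mathbb E\|P_\Omega\Xi\|$. Hence $\exp(CK\log m/\nu^2)$ balls of radius $\delta$ cover $\mathcal K_2$.

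For large $C_0$, it follows that $e^m$ balls of radius $2\delta$ cover $\mathcal K_1+\mathcal K_2$. Multiplying the volume of such a ball by the maximum Gaussian density shows that it contains $M$ with probability at most $(\sqrt e/25)^m\le e^{-2m}$. A union bound and Theorem 3.1 finish the proof. ∎

## Appendix B. Proofs of convergence

Dividing the objective and the multiplier by $\rho$, we may take $\rho=1$ and replace TNN by the norm $f=\|\cdot\|_*/\rho$. We write $|\cdot|$ for the Frobenius norm and set $F(X)=f(X)/|X|$. Constants denoted by $C$, or implicit in $O(\cdot)$, $\lesssim$, and $\asymp$, do not depend on $k$.

### B.1. Proof of Lemma 4.1

We drop the index $k$, mark the next iterate by $+$, and write $h=|H|$, $f=f(X)$, and $F=F(X)$. Assume inductively that $E=F+e^2\le d^2/100$. Since $x\ge d$,

$$e\le d/10,\qquad 0.9x\le h\le1.1x,\qquad F/h^2\le0.02.$$

The $X$-step supplies $G\in\partial f(X_+)$ with

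$$P_{\mathcal N}\big(G/h+X_+-H-fH/h^3\big)=0.\tag{B.1}$$

Convexity gives the two inequalities

$$f_+-f\le\langle G,X_+-X\rangle,\qquad Fx_+\ge f+f\langle X/x^2,X_+-X\rangle.$$

Subtract the second from the first. Using (B.1) and the identity $|H/h^2-X/x^2|=e/(hx)$, we obtain

$$\Delta:=F-F_+\ge\frac h{x_+}\big(D^2-1.02\,eD\big).\tag{B.2}$$

Since $\Delta\le F$, this yields $D^2\le1.02\,eD+F(x+D)/h$. If $D\ge d/5$, division by $D$ gives $D\le0.102d+0.067d$, a contradiction. Thus $D<d/5$ and $h/x_+\in[3/4,11/8]$.

For $t$ in this interval, $t-(1.02t)^2/2\ge1/3$. Young's inequality in (B.2) therefore gives $\Delta\ge D^2/3-e^2/2$. With $Q=\Delta+e^2$, we conclude that

$$D^2/3+e^2/2\le Q\le d^2/100,\qquad |\Delta|\le Q,\qquad D+e\le\sqrt{5Q}.\tag{B.3}$$

Next, $|A|=f/h^2\le0.013d$. The tensor $H_+$ is a multiple of $X_++A$ by a factor at least one. Hence $h_+\ge0.98x_+\ge0.78x$.

We also have

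$$|H_+/h_+^3-H/h^3|\le\frac{2|H_+-H|}{\min(h,h_+)^3}.$$

This follows by expanding both sides with the identity $|su-tu'|^2=(s-t)^2+st|u-u'|^2$ for unit vectors $u,u'$. Since $e_+=|A_+-A|$, (4.2) now gives

$$e_+\le\frac{1.05\,|f_+-f|}{x_+^2}+0.05\,\frac{d^2}{x^2}(D+e+e_+).\tag{B.4}$$

Insert $|f_+-f|\le x_+|\Delta|+FD$ and use (B.3):

$$0.95\,e_+\le(0.105+0.019+0.112)\sqrt Q.$$

In particular $e_+^2\le Q/4$, and so

$$E-E_+=Q-e_+^2\ge\tfrac34Q\ge\tfrac14(D^2+e^2).$$

This proves the descent inequality and continues the induction. ∎

### B.2. Proof of Lemma 4.2

The first estimate follows from (B.4) and $|f_+-f|\le CD$. For the second, take the element of $\partial_{\mathcal N}(X_+)$ associated with $G$ in (B.1). It equals

$$v_+=\frac h{x_+}P_{\mathcal N}\big(H-X_++R/h\big),\qquad R=\frac{fH}{h^2}-\frac{f_+X_+}{x_+^2}.$$

Here

$$|R|\le\frac{f\,|H-X_+|}{hx_+}+\frac{|f-f_+|}{x_+}\le\frac{C(D+e)}x,\qquad \Big|\frac h{x_+}-1\Big|\le\frac Cx.$$

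Since $X_+-X\in\mathcal N$ and $x\ge d$, the claim follows. ∎

### B.3. A discrete gradient theorem at infinity

Let $\psi$ be a semialgebraic function on $\{w:|w|\ge1\}$ in a Euclidean space. Let $\mathcal G$ be a semialgebraic set of pairs $(w,v)$ with $|w|\ge1$. We call $(\psi,\mathcal G)$ a *gradient pair* if

$$(\psi\circ w)'=\langle v,w'\rangle$$

along every semialgebraic arc in $\mathcal G$, except at finitely many points. This is a variant of the conservative fields of [4].

For $(w,v)\in\mathcal G$ put

$$r=|w|,\qquad \omega=w/r,\qquad q=r|v|,\qquad b=-\langle v,w\rangle,\qquad a=\sqrt{q^2-b^2}.$$

Thus $b$ and $a$ measure the radial and angular parts of $-rv$. The next lemma is our form of the characteristic exponents of [12].

**Lemma B.1.** *For each gradient pair there is a finite set $\mathcal L$ of positive rationals with the following property. For every rational $\eta>0$ there are $\alpha\in(0,1)$ and $\varepsilon>0$ such that each point of $\mathcal G$ with $0<\psi<\varepsilon$ satisfies at least one of*

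*(I) $q\ge\psi^{1-\alpha}$;*

*(II) $|b/\psi-l|\le\psi^\alpha$ and $r^{-l-\eta}\le\psi\le r^{-l+\eta}$ for some $l\in\mathcal L$.*

*Proof.* Consider a semialgebraic arc in $\mathcal G$ on which $0<\psi\to0$ and $q=O(\psi)$ as $s\downarrow0$. We have $\psi\sim cs^p$ and $r\sim c's^{-n}$ with rationals $p>0$ and $n\ge0$. Also $s\omega'\to0$. The chain rule gives

$$s\psi'=-b\,\frac{sr'}r+r\langle v,s\omega'\rangle=nb+o(\psi).$$

Therefore $n>0$, and with $l=p/n$,

$$b/\psi\to l,\qquad \psi\asymp r^{-l},\qquad r\to\infty.\tag{B.5}$$

Let $\mathcal L$ consist of the limits of $b/\psi$ along sequences in $\mathcal G$ with $0<\psi\to0$ and $q/\psi$ bounded. This set is semialgebraic. Apply curve selection to the image of $\mathcal G\cap\{\psi>0\}$ under $(\psi,b/\psi,q/\psi)$, and lift the curve by semialgebraic choice. This realizes each element of $\mathcal L$ along an arc as above. By (B.5), $\mathcal L$ contains only positive rationals. Being semialgebraic, it is finite.

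Let $\Theta$ be the minimum of $1$, $\psi/q$, and the numbers $|b/\psi-l|$ over those $l\in\mathcal L$ for which $r^{-l-\eta}\le\psi\le r^{-l+\eta}$. Here $\psi/0=\infty$. The function

$$\Theta^*(t)=\sup\{\Theta(w,v):(w,v)\in\mathcal G,\ \psi(w)=t\},$$

with $\sup\emptyset=0$, is semialgebraic. If it did not tend to zero as $t\downarrow0$, there would be an arc with $\psi\to0$ and $\Theta$ bounded away from zero. On that arc $q=O(\psi)$, so (B.5) would force $\Theta\to0$, a contradiction.

Hence $\Theta^*(t)\le t^\alpha$ for some $\alpha\in(0,1)$ and all small $t$. This is the stated alternative. ∎

**Theorem B.2.** *Let $(\varphi,\mathcal G)$ be a gradient pair, and let $(w_k,v_k)\in\mathcal G$ with $r_k=|w_k|\to\infty$. Let $V_k$ be nonincreasing with limit zero, and put $\tau_k=(V_k-V_{k+1})^{1/2}$. Suppose that*

$$\begin{aligned}
|w_{k+1}-w_k|&\le(1+C/r_k)\tau_k,& |w_{k+1}-w_k+v_{k+1}|&\le C\tau_k/r_k,\\
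|\varphi(w_{k+1})-V_{k+1}|&\le C\tau_k^2/r_k,& |\langle v_k,w_k\rangle|&\le C/r_k.
\end{aligned}\tag{B.6}$$

*Then the directions $\omega_k=w_k/r_k$ satisfy $\sum_k|\omega_{k+1}-\omega_k|<\infty$. Moreover, for some rational $l\ge1$,*

$$r_k=O(k^{1/(l+2)}),\qquad \frac{\log r_k}{\log k}\to\frac1{l+2}.$$

*Proof.* We have $V_k>0$, since otherwise $w_k$ would eventually be constant. All statements below concern large $k$. At step $k$, the symbols $r,\varphi,a,b,q$ refer to $(w_{k+1},v_{k+1})$. Put

$$\lambda_k=\tau_k/r,\qquad \delta_k=\tau_k^2/V_k.$$

Call a quantity *negligible* if it is $O(V_k^\beta\delta_k)$ for some fixed $\beta>0$. Negligible quantities are summable, because

$$V_k^\beta-V_{k+1}^\beta\ge\beta V_k^\beta\delta_k\qquad(0<\beta\le1).\tag{B.7}$$

From (B.6), $r_k/r\to1$ and

$$q/r\le(1+C/r)\tau_k,\qquad\text{so}\qquad \lambda_kq\lesssim V_k\delta_k.\tag{B.8}$$

Splitting $w_{k+1}-w_k$ into its parts along and orthogonal to $\omega_{k+1}$ gives

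$$\log\frac{r_{k+1}}{r_k}=\frac b{r^2}+O\Big(\frac{\lambda_k}r\Big),\qquad |\omega_{k+1}-\omega_k|\lesssim\frac a{r^2}+\frac{\lambda_k}r.\tag{B.9}$$

Both increments are $O(\lambda_k)$. If $\delta_k<1/2$, then also $\varphi=V_{k+1}(1+O(1/r))\asymp V_k$.

*Step 1: the exponent.* Apply Lemma B.1 to $\varphi$, with $\eta$ smaller than one third of every gap in $\mathcal L$. Call step $k$ *regular, with label $l$,* if $\delta_k<1/2$ and (II) holds with $l$.

On every other step $\lambda_k$ is negligible. Indeed, if $\delta_k\ge1/2$, then $\lambda_k\le2V_k^{1/2}\delta_k$. Otherwise (I) and (B.8) give $\lambda_k\lesssim V_k^\alpha\delta_k$. These steps contribute finite total variation to $\log r_k$ and to $\omega_k$. Since $r_k\to\infty$, there are infinitely many regular steps.

For consecutive regular steps $k<k'$ we have $r_{k'+1}\asymp r_{k+1}$ and $V_{k'+1}\le V_{k+1}$. By (II), the labels are eventually nondecreasing, and hence eventually equal to a single $l$. Comparing any index with the neighboring regular steps gives

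$$r_k^{-l-\eta}\lesssim V_k\lesssim r_k^{-l+\eta}.$$

This shows that $l$ does not depend on $\eta$. As $\eta$ is arbitrarily small,

$$V_k=r_k^{-l+o(1)}.\tag{B.10}$$

From now on $\eta$ is fixed. On regular steps $q\ge b\asymp V_k$. The last condition in (B.6) therefore forces $l\ge1$, and (B.8) gives $\lambda_k\lesssim\delta_k$. In particular, on regular steps, $\lambda_k$ times any positive power of $V_k$ or $1/r$ is negligible.

Set $m_k=a/r^2$ and $p_k=r^la$ on regular steps, and $m_k=p_k=0$ otherwise. By (B.9), finite angular length will follow from $\sum_k m_k<\infty$.

*Step 2: a control sequence.* Let $g_k=r_k^lV_k$. On a regular step put

$$\tilde a=\frac{a^2}{r^2V_{k+1}},\qquad \tilde b=\frac{b^2}{r^2V_{k+1}}.$$

By (B.8), $\tilde a+\tilde b\le2$ and

$$V_k/V_{k+1}\ge1+(1-C/r)(\tilde a+\tilde b).$$

By (II), $\tilde b\lesssim\lambda_k\lesssim1/r$, and $\tilde b-lb/r^2$ is negligible. We use

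$$\log(1+s+t)=\log(1+t)+\log\Big(1+\frac s{1+t}\Big)\ge t-t^2+\frac{s}{2(1+t)}\qquad(0\le s\le2,\ t\ge0).$$

It follows that $\log(V_k/V_{k+1})\ge lb/r^2+\tilde a/4$, up to a negligible error. The radial term cancels against (B.9), leaving

$$\log g_k-\log g_{k+1}\ge\tilde a/4-\epsilon_k,$$

where $\epsilon_k\ge0$ is negligible. On the other steps the same inequality holds with $\tilde a$ replaced by zero.

Thus $g_k$ converges to some finite $g_*\ge0$. Using $e^t\ge1+t$ and $g_{k+1}\tilde a=p_km_k$, we obtain

$$g_k-g_{k+1}\ge p_km_k/4-C\epsilon_k.$$

By (B.7), for a sufficiently small $\mu\in(0,1/2]$, the sequence $g_k+V_k^\mu/2$ eventually decreases by at least $p_km_k/4$ at each step. Hence $J_k=g_k-g_*+V_k^\mu$ satisfies

$$J_k\downarrow0,\qquad J_k\ge V_k^\mu/2,\qquad J_k-J_{k+1}\ge p_km_k/4.\tag{B.11}$$

*Step 3: finite length.* The functions $\pm(r^l\varphi-g_*)$, with the vectors $\pm(r^lv+lr^{l-2}\varphi w)$, form gradient pairs. For these pairs the quantity $q$ is at most $r^l(a+|l\varphi-b|)$. Apply Lemma B.1 to both, with $\eta$ smaller than all their exponents. We obtain $\theta\in(0,1)$ and $\beta>0$ such that, on regular steps,

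$$|r^l\varphi-g_*|^\theta\le p_k+r^l|l\varphi-b|+r^{-\beta}.$$

Here $r^l|l\varphi-b|\lesssim V_k^\alpha$ and $r^l\varphi=g_{k+1}+O(1/r)$. By (B.10), there is therefore $\beta'>0$ with

$$J_{k+1}^\theta\le p_k+CV_k^{\beta'}.\tag{B.12}$$

Every regular step falls into one of three cases.

- If $J_{k+1}<J_k/2$, then $m_k\lesssim\tau_k\le V_k^\mu\le4(J_k-J_{k+1})$.
- If $J_{k+1}\ge J_k/2$ and $p_k\ge J_{k+1}^\theta/2$, then (B.11) gives $m_k\lesssim(J_k-J_{k+1})J_k^{-\theta}\lesssim J_k^{1-\theta}-J_{k+1}^{1-\theta}$.
- If $p_k<J_{k+1}^\theta/2$, then (B.12) gives $p_k\lesssim V_k^{\beta'}$. Since $g_{k+1}=r^{o(1)}$ by (B.10), the quantity $m_k=(a/b)(b/r^2)\lesssim(p_k/g_{k+1})\lambda_k$ is negligible.

All three bounds are summable, which proves finite angular length.

*Step 4: the rate.* On regular steps $b\lesssim V_k\lesssim r_k^{-l}$. Thus, on all steps,

$$\log r_{k+1}-\log r_k\le Cr_k^{-l-2}+\epsilon_k'$$

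with summable $\epsilon_k'\ge0$. For $t_k=\log r_k+\sum_{j\ge k}\epsilon_j'$, the sequence $e^{(l+2)t_k}$ increases by at most a constant per step. Hence $r_k=O(k^{1/(l+2)})$.

Conversely, each step has $\delta_k\ge1/2$ or $q\gtrsim V_k$. By (B.8) and the boundedness of $g_k$,

$$V_k-V_{k+1}\gtrsim V_k^2/r_k^2\gtrsim V_k^{2+2/l}.$$

So $V_k^{-1-2/l}$ increases by at least a positive constant per step, and $V_k\lesssim k^{-l/(l+2)}$. Together with (B.10), this gives $r_k\ge k^{1/(l+2)-o(1)}$. ∎

### B.4. Proof of Theorem 4.3

Lemma 4.1 gives $\sum_k(D_k^2+e_k^2)<\infty$. Since $|A^{k+1}-A^k|=e_{k+1}$, the three differences tend to zero. Also $F(X^k)$ converges to some $F_\infty\le E_0$. Put

$$w_k=X^k-M,\qquad \varphi(w)=F(M+w)-F_\infty\quad(w\in\mathcal N).$$

*Suppose first that $x_k$ does not tend to infinity.* Then $z_k=(w_k,e_k)$ has a cluster point. The first estimate of Lemma 4.2 gives $e_{k+1}\le CD_k+e_k/19$, and hence

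$$|z_{k+1}-z_k|\asymp D_k+e_k.$$

The function $\Psi(w,t)=\varphi(w)+t^2$ has the subgradient $(v_{k+1},2e_{k+1})$ at $z_{k+1}$, of norm $O(D_k+e_k)$. By Lemma 4.1 and Theorem 2.1, $X^k$ converges. Then $H^k$ converges, and so does $A^k$ by (4.2). Since $v_k\to0$ and $\partial f$ is bounded with closed graph, the limit is stationary. This is case (i).

*Suppose now that $x_k\to\infty$.* Define

$$V_k=\varphi(w_k)+x_k^2e_k^2.$$

Lemma 4.2 gives

$$x_{k+1}^2e_{k+1}^2\le Cx_k^{-2}(D_k^2+e_k^2),\tag{B.13}$$

so $V_k\to0$. In (B.2) we have $h/x_+=1+O(1/x)$ and $eD\le(D^2+x^2e^2)/(2x)$. Combining these facts with (B.13) yields

$$V_k-V_{k+1}\ge(1-C/x_k)(D_k^2+x_k^2e_k^2).$$

Thus $V_k$ is eventually nonincreasing, with $D_k\le(1+C/x_k)\tau_k$ and $e_k\le2\tau_k/x_k$. Since $r_k\sim x_k$, Lemma 4.2 and (B.13) give the first three conditions of (B.6).

For the fourth condition, write

$$v_k=P_{\mathcal N}Y_k,\qquad Y_k=G_k/x_k-f(X^k)X^k/x_k^3,\qquad G_k\in\partial f(X^k).$$

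We have $\langle Y_k,X^k\rangle=0$ and $|Y_k|\le C/x_k$. Therefore $\langle v_k,w_k\rangle=-\langle Y_k,M\rangle=O(1/x_k)$.

By (2.2), $\varphi$ and the graph of $w\mapsto\partial_{\mathcal N}(M+w)$ form a gradient pair. Theorem B.2 gives the growth statement with $\gamma=1/(l+2)\le1/3$. It also gives $X^k/x_k\to W^*$ for a unit tensor $W^*\in\mathcal N$. By continuity $F(W^*)=F_\infty\le E_0$, and Theorem 3.1 supplies the lower bound $\kappa$ in the original scaling.

Finally, $\sum_k|v_k|^2<\infty$, whereas $\sum_kx_k^{-2}=\infty$. Hence, along a subsequence,

$$x_kv_k=P_{\mathcal N}\big(G_k-F(X^k)X^k/x_k\big)\to0.$$

Along a further subsequence, $G_k\in\partial f(X^k/x_k)$ converges to some $G^*\in\partial f(W^*)$. Then $P_{\mathcal N}(G^*-f(W^*)W^*)=0$, so $W^*$ is stationary on $\mathcal N$. ∎
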